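# Framing Benign Nodes in Federated Learning via Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

The MANDERA defense for federated learning ranks the nodes in every parameter dimension and clusters them by the mean and variance of their ranks. However, the rank of a benign node also depends on what the malicious nodes send. In this paper, we ask whether they can use this to have benign nodes of their choice removed. With $n_0$ malicious nodes out of $n$ and $p$ independent dimensions, the answer is governed by $\lambda=n_0^2p/n^3$. Once $\lambda$ exceeds a constant, the attacker can make MANDERA remove exactly any prescribed minority, so a single node suffices when $p\ge Cn^3$. The order of this threshold is optimal. For dictating the order of the benign mean ranks, we find the sharp threshold $\lambda=2/(3\pi)$. Higher moments do not help, since any fixed number of them can be forged exactly as $p\to\infty$. Finally, we give a detector that reads only the ranking matrix and cannot be turned against benign nodes.

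## 1 Introduction

In federated learning (FL), a server trains a model from updates computed by local nodes, some of which may be malicious. A common defense is to identify these nodes and exclude them. An exclusion is also an accusation, and a wrong one shuts an honest participant out of the model.

Zhu et al. (2021) proposed MANDERA, which detects malicious nodes in the rank domain. It ranks the nodes in each dimension, summarizes each node by two rank moments, and removes the smaller of two clusters. Their guarantee covers the Gaussian, sign flipping and zero gradient attacks. These attacks treat the benign nodes symmetrically, which is why the benign nodes form one cluster. A general attacker need not respect this symmetry. Whenever it places a value between two benign values, it pushes the two ranks apart.

In the FL literature, adaptive attacks mainly aim to have poisoned updates accepted (Baruch et al., 2019; Fang et al., 2020). The mimic attack of Karimireddy et al. (2022) suppresses honest contributions by exploiting heterogeneous data. Chen et al. (2026) control the model in a different ranking scheme, where each node ranks the parameters. Mishra et al. (2026) prevent cryptographic framing, in which a faulty message is attributed to the wrong sender. In our setting all messages are attributed correctly and all benign nodes are statistically identical.

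The closest work is in social choice, since a mean rank is a Borda score with nodes as candidates and dimensions as voters. Fishburn (1981) constructed elections in which removing one candidate reverses the order of the others. Chevaleyre et al. (2012) studied the insertion of new candidates into given votes, which is exactly the operation available to our attacker. They showed that possible Borda winners can be found in polynomial time. Elkind et al. (2011) studied the insertion of clones. For random elections, phase transitions are known for coalitions of *voters* (Xia & Conitzer, 2008; Mossel et al., 2013; Durand, 2026). We know of no earlier threshold for inserted candidates, and of no result that controls the higher moments of all candidates at once.

In this paper, we determine when the malicious nodes can choose the verdict. Our contributions are the following. **(1)** We identify the limiting set of benign mean ranks that an attacker can produce, together with its exact inradius. **(2)** We prove a sharp threshold for dictating their order. **(3)** We give a polynomial-time attack that forges the first $k$ rank moments of all nodes, and we show that it controls MANDERA from the optimal order of $p$ onwards. **(4)** We prove that every detector based on $k$ moments either misses a bias of order $n_0/n$ or can be made to accuse a benign node. **(5)** We give a rank-based detector that has neither weakness.

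## 2 Attack Formalization

### 2.1 Notations

There are $n_1$ benign nodes $\mathcal I_b$ and $n_0$ malicious nodes $\mathcal I_m$, with $1\le n_0<n_1$ and $n=n_0+n_1$. Ranking each column of the message matrix $M\in\mathbb R^{n\times p}$ gives the ranking matrix $R$. The largest entry has rank 1, and ties are averaged. Let $e_i$ and $s_i$ be the mean and standard deviation of row $i$ of $R$. MANDERA applies 2-means to the points $(e_i,s_i)$ and removes the smaller cluster. By 2-means we mean a partition that minimizes the within-cluster sum of squares.

We work in the benign model of Zhu et al. with equal sample sizes. **Throughout, the benign entries are independent, and those in column $j$ share a continuous distribution function $G_j$.** Let $r_j(i)$ be the rank of $i\in\mathcal I_b$ among the benign nodes in column $j$. Then $r_1,\dots,r_p$ are independent uniform permutations. We write $[m]=\{1,\dots,m\}$, use $\|\cdot\|$ for the Euclidean or Frobenius norm, and put
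$$\alpha=\frac{n_0}{n},\qquad \lambda=\frac{n_0^2p}{n^3}=\frac{\alpha^2p}{n}.$$

**Definition 1** (Attack). *An attack is any choice of the malicious rows of $M$, made with knowledge of the benign rows.*

This is the usual Byzantine model (Blanchard et al., 2017). The attacks we construct have no ties. Our upper bounds on the attacker's power allow ties.

### 2.2 Behaviour of benign nodes under attack

Let $P$ be the orthogonal projection onto the space $\mathcal H_b$ of zero-sum vectors in $\mathbb R^{\mathcal I_b}$. We call $x=P(e_i)_{i\in\mathcal I_b}$ the *profile* of an attack. Without malicious nodes, the profile would be the noise vector $\xi=P\big(\frac1p\sum_jr_j\big)$. Define the convex set
$$\hat K=\Big\{P\Big(\frac1p\sum_{j=1}^pg_j\circ r_j\Big):\ g_j:[n_1]\to[0,1]\text{ nondecreasing}\Big\}.$$

**Lemma 1.** *Every profile lies in $\xi+n_0\hat K$. Every point of this set is within $\ell_\infty$ distance $2\sqrt{n\log n}/p$ of a profile.*

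Theorem 1 describes the limit of this set. Both results are proved in Appendix B.

**Theorem 1.** *Fix $n_0,n_1$ and let $p\to\infty$. Almost surely, the set of profiles converges in Hausdorff distance to $n_0K$, where $K$ is the Minkowski sum of segments*
$$K=\sum_{\emptyset\ne S\subseteq\mathcal I_b}\frac{1}{2|S|\binom{n_1}{|S|}}\,[-P\mathbf 1_S,\ P\mathbf 1_S].$$
*For every $n_1\ge2$, the largest centered ball of $\mathcal H_b$ inside $K$ has radius exactly $1/\sqrt8$. Moreover, $K$ lies in the ball of radius $\pi/4$.*

Thus each malicious node moves the profile by a constant Euclidean distance in any desired direction, however many benign nodes there are. The noise $\xi$ has norm about $\sqrt{n^3/(12p)}$. Comparing the two quantities leads to the parameter $\lambda$.

### 2.3 Dictating the order of benign nodes

In directions spread over many nodes, the support function of $K$ approaches $\sqrt{\pi/8}$, the expected maximum of a Brownian bridge. This yields a sharp threshold, proved in Appendix C.

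**Theorem 2.** *Let $n\to\infty$, with $n_0\le n/\log n$ and $\lambda\to\lambda_*\in(0,\infty)$.*

*(a) If $\lambda_*>2/(3\pi)$, then with probability tending to one, all $n_1!$ strict orders of $(e_i)_{i\in\mathcal I_b}$ can be produced by attacks.*

*(b) If $\lambda_*<2/(3\pi)$, then for an order fixed in advance, the probability that some attack produces it tends to zero.*

For scale, the extended version of Zhu et al. reports $n=100$ and $p=29{,}132$ for FASHION-MNIST. At these values the asymptotic threshold corresponds to $n_0\approx2.7$.

### 2.4 Forging the moments of all nodes

Moving the victims is not enough, because the attacker must also hide. For example, a node that always sits immediately ahead of one victim moves that victim half a rank away from the crowd. It then stands half a rank away on the other side itself.

We therefore control all nodes together. The *moment table* $T\in\mathbb R^{n\times k}$ and its attack-free expectation $T^0$ are
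$$T_{i,l}=\frac1p\sum_{j=1}^p\Big(\frac{R_{i,j}}n\Big)^l,\qquad T^0_{i,l}=\frac1n\sum_{\ell=1}^n\Big(\frac \ell n\Big)^l .$$
Without ties, $T-T^0$ belongs to the space $\mathcal H$ of $n\times k$ matrices with zero column sums.

**Definition 2** (Block insertion). *Draw $t\in\{0,\dots,n-1\}$ and a bijection $\sigma:\mathcal I_m\to[n_0]$, independently and uniformly. Give malicious node $a$ the rank $t+\sigma(a)$, reduced modulo $n$ to $[n]$. The benign nodes fill the other ranks in their own order.*

Under a block insertion, every node has a uniformly distributed rank. Algorithm 1 prepares two insertions in each column and chooses between them.

---
**Algorithm 1** Moment forging

**Input:** The benign messages and a target table $T^*$.

1. Draw two independent block insertions for each column.
2. By linear programming, find a convex combination of the two in each column such that the resulting table is $T^*$.
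3. Round to one insertion per column, using (T5) of Appendix A.

**Output:** Malicious messages that realize the chosen insertions.

---

**Theorem 3.** *For every $k$ there are constants $\rho_k,C_k>0$ with the following property. Suppose that $n_1\ge8k$ and $\lambda\ge C_k$. With probability at least $1-e^{-\rho_k\lambda n}$, simultaneously for all $T^*\in T^0+\mathcal H$ with $\|T^*-T^0\|\le\rho_k\alpha$, Algorithm 1 yields an attack with*
$$\max_{i,l}|T_{i,l}-T^*_{i,l}|\le C_k\sqrt n/p .$$

The proof is in Appendix D. By Theorem 1, the radius $\rho_k\alpha$ has the optimal order.

### 2.5 Dictating the verdict of MANDERA

Taking a target with two tight clusters gives our main result, proved in Appendix E.

**Theorem 4.** *(a) There are absolute constants $C,\rho>0$ such that, if $n_1\ge16$ and $\lambda\ge C$, the following holds with probability at least $1-e^{-\rho\lambda n}$. For every set $A$ of nodes with $0<|A|<n/2$, some attack makes MANDERA remove exactly $A$.*

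*(b) Let $n\to\infty$, with $p\ge n$ and $\lambda\to0$. For any $A\subseteq\mathcal I_b$ with $0<|A|<n/2$ that is fixed in advance, the probability that some attack makes MANDERA remove exactly $A$ tends to zero.*

**Remark.** The threshold $p\asymp n^3/n_0^2$ is the same for one victim as for almost half of the nodes. Above it, an attacker with $n_0\ge n/4+1$ can make the malicious nodes a majority of those retained. Running MANDERA first then destroys the honest majority on which a robust aggregator relies.

## 3 Defending Against Framing

### 3.1 Detection from higher moments

Zhu et al. suggest that higher moments may improve detection. One could also change the clustering rule, or allow it to remove nobody. To cover all such changes, we compare two scenarios with $n$ nodes.

- **Guilty.** Node 1 is the only malicious node. Its entries are independent of each other and of the benign entries. Its $j$-th entry has a continuous law within total variation distance $\theta$ of $G_j$.
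- **Innocent.** Node 1 is benign, and $n_0$ other nodes are malicious.

**Theorem 5.** *Fix $k,n_0,n_1$ with $n_1\ge8k$, and let $\theta\le\rho_k\alpha/(4\sqrt{2k})$. For every guilty scenario, there is an attack in the innocent scenario such that the total variation distance between the two laws of $T$ tends to zero as $p\to\infty$.*

The proof in Appendix F forges the table exactly. Hence any function of $T$ that flags the guilty node with probability tending to one can be made to flag the innocent node with probability tending to one.

### 3.2 Detection from triples

The relative ranks of three benign nodes are beyond the attacker's reach. We therefore compute the two moments within triples and then take a two-stage vote, in the spirit of the repeated median of Siegel (1982). For distinct nodes $i,a,b$, let $Q_j$ be the rank of $i$ among these three in column $j$, and set
$$d(i;a,b)=\max\Big\{\Big|\frac1{2p}\sum_j(Q_j-2)\Big|,\ \Big|\frac1p\sum_j(Q_j-2)^2-\frac23\Big|\Big\}.$$

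---
**Algorithm 2** Frame-proof detection via ranking

**Input:** The ranking matrix $R$ and a level $\delta\in(0,1)$.

1. Set $\tau=\sqrt{\log(2n^3/\delta)/(2p)}$.
2. Say that $a$ *vouches for* $i$ if $d(i;a,b)\le\tau$ for at least $\lfloor n/2\rfloor-1$ nodes $b$.
3. Keep $i$ if at least $\lfloor n/2\rfloor$ nodes vouch for it.

**Output:** The set of nodes kept.

---

**Theorem 6.** *Let $n_1\ge n_0+2$. Under any attack, with probability at least $1-\delta$, Algorithm 2 keeps every benign node and removes every malicious node $i$ of either of the following kinds:*

*(a) Its entries lie strictly outside the benign range in more than a fraction $2/3+\tau$ of the columns.*

*(b) Its row is independent of the benign rows, and $U_j=G_j(M_{i,j})$ satisfies*
$$\max\Big\{\Big|\frac1p\sum_jU_j-\frac12\Big|,\ \Big|\frac2p\sum_jU_j(1-U_j)-\frac13\Big|\Big\}>2\tau .$$

The proof is in Appendix G. For $\tau<1/3$, case (a) covers the three attacks of Zhu et al. as the local sample sizes grow, provided the gradient means and attack variances are nonzero. For Gaussian messages, case (b) catches a shift of order $\sqrt{\log(n/\delta)/p}$ standard deviations in each dimension. By Theorem 5, a moment-based detector that resists framing misses a shift of order $n_0/n$, however large $p$ is.

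## 4 Discussion and Conclusion

A large dimension makes rank moments precise, and this precision lets small displacements decide the verdict. We have located the dimension at which this happens and shown that further moments do not prevent it. The ranking matrix itself still supports a safe detector.

The results have limits. The attacker sees the individual benign messages, and independence across dimensions is an idealization. The constants in Theorems 3 and 4 are not explicit, and we do not know whether Theorem 4 has a sharp constant. Algorithm 2 takes $O(n^3p)$ time. It protects benign nodes but does not bound the damage from malicious nodes that pass, so it should be followed by a robust aggregator.

## Ethics Statement

We describe an attack on a published defense, together with a remedy. Our results caution against treating rank moments as evidence of misconduct.

## Reproducibility Statement

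This work is theoretical and reports no experiments. The appendices contain all proofs and state the published results they use.

## A Auxiliary Results

Below, $C$ and the constants in $\lesssim,\gtrsim,\asymp$ depend at most on $k$. A centered variable $Z$ has *scale* $b$ if $\mathbb Ee^{uZ}\le e^{Cb^2u^2}$ for all real $u$. In that case $\mathbb EZ^4\lesssim b^4$, and an average of $p$ independent copies has scale $b/\sqrt p$. The unit sphere of any $d$-dimensional norm has an $\epsilon$-net with at most $(3/\epsilon)^d$ points, for $\epsilon\le1$. We use the following published results.

**(T1)** (Kac's formula; Spitzer, 1956.) If $S_0=0,S_1,\dots,S_m$ are the partial sums of $m$ real numbers in uniformly random order, then $\mathbb E\max_tS_t=\sum_{t=1}^m\mathbb ES_t^+/t$.

**(T2)** (Szarek, 1976.) For independent uniform signs $\varepsilon_i$, we have $\mathbb E|\sum_ia_i\varepsilon_i|\ge\|a\|/\sqrt2$.

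**(T3)** (Mean central limit theorem; Goldstein, 2010.) If the $Z_i$ are independent and centered, with $|Z_i|\le\eta$ and total variance $v$, then $\big|\mathbb E|\sum_iZ_i|-\sqrt{2v/\pi}\big|\le C\eta$.

**(T4)** (Shapley–Folkman lemma; Starr, 1969.) For sets $V_j\subset\mathbb R^d$, every point of $\sum_j\operatorname{conv}V_j$ has a representation in which at most $d$ summands lie outside their $V_j$.

**(T5)** (Spencer, 1985; Lovász et al., 1986.) For $Y_1,\dots,Y_p\in[-1,1]^d$ and $\omega\in[0,1]^p$, there is $\omega'\in\{0,1\}^p$ with $\|\sum_j(\omega'_j-\omega_j)Y_j\|_\infty\le C\sqrt d$. It can be found in randomized polynomial time (Lovett & Meka, 2015).

**(T6)** (Vershynin, 2018, Section 8.3, with the bounded differences inequality.) Take $p$ IID samples and a class of sets of VC dimension $d$. With probability at least $1-e^{-2pu^2}$, all empirical frequencies are within $C\sqrt{d/p}+u$ of their probabilities. Unions of two halfspaces in $\mathbb R^m$ have VC dimension $O(m)$.

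**Lemma 2.** *Let $r$ be a uniform permutation of $[m]$, and let $Z=\sum_ib_{i,r(i)}$.*

*(a) If $|b_{i,\ell}|\le\beta_i$ for all $i,\ell$, then $Z-\mathbb EZ$ has scale $\|\beta\|$.*

*(b) If $\sum_ib_{i,\ell}=0$ for all $\ell$, then $\mathbb EZ=0$ and $\mathbb EZ^2\ge\sum_i\operatorname{Var}(b_{i,r(i)})$.*

*Proof.* For (a), order the indices so that $\beta_1\ge\beta_2\ge\cdots$, and reveal $r(1),r(2),\dots$ in turn. Two possible values of $r(i)$ are coupled by a transposition with a later index, which changes $Z$ by at most $4\beta_i$. The Azuma–Hoeffding bound gives the claim. For (b), the case $m=1$ is trivial. Otherwise the variance formula of Hoeffding (1951) reads $\mathbb EZ^2=\frac m{m-1}\sum_i\operatorname{Var}(b_{i,r(i)})$. □

**Lemma 3.** *For fixed $S\subseteq\mathcal I_b$, the sum $\sum_{i\in S}\xi_i$ has scale $n\sqrt{|S|/p}$. As $n\to\infty$,*
$$\|\xi\|^2=(1+o_P(1))\frac{n_1^3}{12p},\qquad\|\xi\|_\infty=O_P\Big(n\sqrt{\frac{\log n}p}\Big),\qquad\|\xi\|_4^4=O_P\Big(\frac{n^5}{p^2}\Big).$$

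*Proof.* The first claim follows from Lemma 2(a), and it implies the last two bounds. Each $Pr_j$ has squared norm $V=n_1(n_1^2-1)/12$. The products $\langle Pr_j,Pr_{j'}\rangle$ with $j<j'$ are centered and uncorrelated, with variance $V^2/(n_1-1)$. Hence $\|\xi\|^2$ has mean $V/p$ and variance at most $2(V/p)^2/(n_1-1)$. □

Nondecreasing functions $[n_1]\to[0,1]$ are the convex combinations of the steps $\mathbb I(\cdot>t)$ with $0\le t\le n_1$. Therefore the support function of $\hat K$ on $\mathcal H_b$ is
$$\hat h(c)=\frac1p\sum_jW(c,r_j),\qquad W(c,r)=\max_{0\le t\le n_1}\sum_{i:\,r(i)>t}c_i .$$
Put $h(c)=\mathbb EW(c,r_1)$ and $\Gamma=\max_{\|c\|=1}\hat h(c)=\max_{y\in\hat K}\|y\|$.

**Lemma 4.** *Let $n\to\infty$. If $p\ge n$, then $\Gamma=O_P(1)$. If $p/n\to\infty$, then $\max_{\|c\|=1}|\hat h(c)-h(c)|=o_P(1)$.*

*Proof.* Let $\|c\|=1$, and generate $r$ as the increasing order of independent uniform variables $U_i$ on $[0,1]$. Then $W=\sup_\theta S(\theta)$, where $S(\theta)=\sum_ic_i\mathbb I(U_i>\theta)$. The process $S(\theta)/(1-\theta)$ is a martingale, and its value at $\theta=1/2$ is distributed as $\sum_ic_i\varepsilon_i$. Doob's inequality gives $\mathbb P(\sup_{\theta\le1/2}S(\theta)>u)\le e^{-u^2/2}$. Replacing $(c_i,U_i)$ by $(-c_i,1-U_i)$ handles $\theta\ge1/2$. So $h(c)\lesssim1$, and $W-h(c)$ has scale 1.

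By a union bound, with probability at least $1-e^{-n}$ we have $|\hat h-h|\lesssim\sqrt{n\log(3/\epsilon)/p}$ on an $\epsilon$-net. The function $\hat h$ is $\Gamma$-Lipschitz, so $\epsilon=1/2$ gives $\Gamma\lesssim1+\sqrt{n/p}$. Both $h$ and $\hat h$ are then $O(1)$-Lipschitz, and an arbitrarily small fixed $\epsilon$ gives the second claim. □

## B Proof of Lemma 1 and Theorem 1

*Proof of Lemma 1.* For benign $i$, we have $R_{i,j}=r_j(i)+D_j(r_j(i))$. Here $D_j(\ell)$ counts the malicious values ahead of the $\ell$-th benign value, with ties counted as one half. The function $D_j$ is nondecreasing with values in $[0,n_0]$, which proves the inclusion.

Conversely, every nondecreasing $D_j$ with values in $\{0,\dots,n_0\}$ is realized by placing malicious values in the appropriate gaps. By (T4), any point of $n_0\hat K$ is represented by functions $D_j$ that are integer-valued in all but $n_1$ columns. In the exceptional columns, replace $D_j$ by $\lfloor D_j+U_j\rfloor$, with independent uniform $U_j\in[0,1)$. This rounding is unbiased and preserves monotonicity and the range $[0,n_0]$.

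By Hoeffding's inequality, the total rounding error exceeds $\sqrt{n\log n}$ at some node with probability at most $2n_1/n^2<1$. Dividing by $p$ and centering gives the claim. □

*Proof of Theorem 1.* The empirical distribution of the $r_j$ converges almost surely to the uniform one. Hence $\xi\to0$, and $\hat h\to h$ uniformly on the sphere. By Lemma 1, the limiting set has support function $n_0h$.

Write $m=n_1$. Let $a_t=\mathbb E|\sum_{i\in S}c_i|$ for a uniform $t$-subset $S$. This sum is centered, and $a_t=a_{m-t}$. So (T1) gives
$$h(c)=\sum_{t=1}^{m-1}\frac{a_t}{2t}=\frac14\sum_{t=1}^{m-1}\frac{m\,a_t}{t(m-t)}.$$
The first expression is the support function of $K$. Since $\int_0^1\binom mt\theta^{t-1}(1-\theta)^{m-t-1}d\theta=\frac m{t(m-t)}$, the second becomes
$$h(c)=\frac14\int_0^1\mathbb E\Big|\sum_ic_i(B_i-\theta)\Big|\,\frac{d\theta}{\theta(1-\theta)},\tag{1}$$
where the $B_i$ are independent Bernoulli$(\theta)$ variables. The expectation is at most $\sqrt{\theta(1-\theta)}\,\|c\|$, so $h(c)\le\frac\pi4\|c\|$.

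It remains to show that $\min_{\|c\|=1}h(c)=1/\sqrt8$. This value is attained at $c=(1,-1,0,\dots,0)/\sqrt2$, where $W$ equals $0$ or $1/\sqrt2$ with equal probability. For the lower bound, let $\|c\|=1$ and $\mu=\sum_ic_i^4$.

*Case $\mu>1/2$.* Since $h(c)=h(-c)$, the number $2h(c)$ is the expected range of the partial sums. The range is at least $\|c\|_\infty\ge\sqrt\mu>1/\sqrt2$.

*Case $\mu\le1/2$.* The integrand in (1) is symmetric about $1/2$. For $\theta=q/2\le1/2$, write $B_i=J_i(1+\varepsilon_i)/2$, with independent Bernoulli$(q)$ variables $J_i$. Set $L=\sum_ic_iJ_i$, $V=\sum_ic_i^2J_i$ and $X=L^2+V$. Given $J$, the variable $2|\sum_ic_iB_i|$ is distributed as $|L\varepsilon_0+\sum_ic_iJ_i\varepsilon_i|$. So (T2) yields
$$h(c)\ge\frac1{\sqrt8}\int_0^1\frac{\mathbb E\sqrt X}{q(2-q)}\,dq .$$
With $v=q(1-q)$, and using $\sum_ic_i=0$, we have
$$\mathbb EL^4=3v^2+\mu v(1-6v),\qquad\mathbb EL^2V=qv+\mu v(1-2q),\qquad\mathbb EV^2=q^2+\mu v .$$
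It follows that
$$\mathbb EX=q(2-q),\qquad\mathbb E(X-X^2)=(1-2\mu)\,q(1-q)^2(2-3q).$$
We also have $\sqrt X\ge X+\frac12(X-X^2)$, because the difference is $\frac12y(y-1)^2(y+2)$ with $y=\sqrt X$. Therefore
$$\sqrt8\,h(c)\ge1+\frac{1-2\mu}2\int_0^1\frac{(1-q)^2(2-3q)}{2-q}\,dq=1+\frac{1-2\mu}2(3-4\log2)\ge1 .\qquad\square$$

## C Proof of Theorem 2

*Proof.* Put $\kappa=\sqrt{\pi/8}$ and $\nu=1/\sqrt{12\lambda_*}$. Then $\nu<\kappa$ exactly when $\lambda_*>2/(3\pi)$. We have $p/n\to\infty$, so Lemma 4 applies. By Lemma 3, $\|\xi\|/n_0\to\nu$ and $\|\xi\|_\infty/n_0\to0$ in probability.

Extend $h$ to all of $\mathbb R^{\mathcal I_b}$ by (1). If $\|c\|\le1$ and $\|c\|_\infty\le\eta$, then (T3) gives
$$\big|h(c)-\kappa\|c\|\big|\le\epsilon(\eta):=\frac14\int_0^1\frac{\min\{C\eta,\sqrt{\theta(1-\theta)}\}}{\theta(1-\theta)}\,d\theta .\tag{2}$$
By dominated convergence, $\epsilon(\eta)\to0$ as $\eta\to0$.

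(a) For a given order, let $x^*\in\mathcal H_b$ have entries in that order, with equal gaps $5\sqrt{n\log n}/p$. Then $\|x^*\|\le5n^2\sqrt{\log n}/p=o(n_0)$. By Lemma 1, it suffices to show that $y=(x^*-\xi)/n_0$ lies in $\hat K$.

Let $c\in\mathcal H_b$ be a unit vector. Obtain $c'$ by setting to zero the entries larger than $\eta$ in absolute value. Then $\|c-c'\|_1\le1/\eta$, and Jensen's inequality in (1) gives $h(c')\le h(c)$. For fixed $\eta$, uniformly in $c$ and in the order,
$$\langle c,y\rangle\le\nu\|c'\|+o_P(1)\le\frac\nu\kappa h(c)+\epsilon(\eta)+o_P(1)\le\hat h(c)-\frac{1-\nu/\kappa}{\sqrt8}+\epsilon(\eta)+o_P(1).$$
The last step uses Theorem 1 and Lemma 4. Choose $\eta$ small. With probability tending to one, $\langle c,y\rangle\le\hat h(c)$ then holds for all $c$ and all orders, so every such $y$ lies in $\hat K$.

(b) Label the benign nodes $1,\dots,m$ in the prescribed order. By Lemmas 1 and 4 and by (2), every profile $x$ satisfies $\|x\|=O_P(n_0)$ and
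$$\langle x,\xi\rangle\ge\|\xi\|^2-n_0\hat h(-\xi)=n_0^2\big(\nu(\nu-\kappa)+o_P(1)\big).\tag{3}$$
Let $b_t=\sqrt{\min(t,m-t)}$. By Lemma 3 and $\sum_i\xi_i=0$, with probability tending to one we have $|\sum_{i>t}\xi_i|\le Lb_t$ for all $t$, where $L=Cn\sqrt{\log n/p}$. If $x_1\le\dots\le x_m$, summing by parts twice gives
$$\langle x,\xi\rangle\le L\sum_{t=1}^{m-1}(x_{t+1}-x_t)b_t=L\sum_{i=1}^mx_i(b_{i-1}-b_i)\lesssim L\|x\|\sqrt{\log n}.$$
This is $O_P(n_0^2\log n/\sqrt n)$, which contradicts (3) because $\nu>\kappa$. □

## D Proof of Theorem 3

We use the small-ball method of Koltchinskii & Mendelson (2015). For a polynomial $f$ of degree at most $k$, let $|f|$ be the Euclidean norm of its coefficients. We need two elementary facts.

**(P1)** If $g$ is an average of shifts $f(\cdot+y)$ with $y\in[0,1]$, then $|g|\asymp|f|$. Indeed, the map $f\mapsto g$ is triangular, with unit diagonal and bounded entries.

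**(P2)** If $U$ is uniform on an arithmetic progression in $[0,1]$ with at least $k+1$ terms and diameter at least $1/32$, then $\mathbb Ef(U)^2\asymp|f|^2$. Indeed, an affine change of variable reduces this to $\{0,1/m,\dots,1\}$ with $m\ge k$. The resulting quadratic forms are positive definite and converge to $\int_0^1f^2$ as $m\to\infty$.

Identify row $i$ of $c\in\mathcal H$ with the polynomial $c_i(y)=\sum_{l=1}^kc_{i,l}y^l$. Let $u_i$ be $c_i$ minus the average over its own group, $\mathcal I_b$ or $\mathcal I_m$. Let $w$ be the malicious average minus the benign average. Then $\|c\|^2=\|u\|^2+\frac{n_0n_1}n|w|^2$, so
$$N(c):=\alpha\|u\|+n_0|w|\ge\alpha\|c\|$$
defines a norm on $\mathcal H$.

For one column with block-inserted ranks $R_i$, let $X\in\mathcal H$ have entries $(R_i/n)^l-T^0_{i,l}$. Each position is benign with probability $n_1/n$, and nodes within a group are exchangeable. Hence every $R_i$ is uniform and $\mathbb EX=0$. Up to a nonrandom constant,
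$$\langle c,X\rangle=\sum_{i\in\mathcal I_b}u_i(R_i/n)+\sum_{a\in\mathcal I_m}u_a(R_a/n)+\sum_{a\in\mathcal I_m}w(R_a/n).\tag{4}$$
Given $t$, the first two sums are independent and centered, with scale $\|u\|$ by Lemma 2. The third depends only on $t$ and is $O(n_0|w|)$. Therefore
$$\langle c,X\rangle\text{ has scale }N(c)/\alpha.\tag{5}$$
Let $X'$ come from a second insertion $(t',\sigma')$ into the same benign ranking $r$, and put $Y=X-X'$.

**Lemma 5.** *There is $\gamma=\gamma(k)>0$ such that $\mathbb P\big(|\langle c,Y\rangle|\ge\gamma N(c)\big)\ge\gamma$ for all $c\in\mathcal H$.*

*Proof.* Condition throughout on $t,t'\le n_1$, an event of probability at least $1/4$. Neither block then wraps around, and $t,t'$ are independent and uniform on $\{0,\dots,n_1\}$. Following (4), write $\langle c,Y\rangle=Z_b+Z_m+Z_w$. Given $(t,t')$, the first two terms are independent and centered, and the third is constant. So their second moments add.

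*Benign term.* For $t<t'$,
$$Z_b=\sum_{i\in\mathcal I_b}d_i(r(i)/n)\,\mathbb I(t<r(i)\le t'),\qquad d_i=u_i(\cdot+\alpha)-u_i .$$
The case $t>t'$ is symmetric. The polynomial $d_i/\alpha$ is an average of shifts of the derivative $u_i'$. Since $u_i(0)=0$, (P1) gives $|d_i|\asymp\alpha|u_i|$. Put $v_b=\alpha^2\sum_{\mathcal I_b}|u_i|^2$. Lemma 2(a) gives $\mathbb EZ_b^4\lesssim v_b^2$.

With probability bounded below, $t\le n_1/4$ and $n_1/2\le t'\le3n_1/4$. For such $t,t'$, each summand vanishes with probability at least $1/4$. By Cauchy–Schwarz, its variance is then at least a quarter of its second moment. Lemma 2(b) and (P2) give
$$\mathbb EZ_b^2\gtrsim\sum_{i\in\mathcal I_b}\frac1{n_1}\sum_{n_1/4<\ell\le n_1/2}d_i(\ell/n)^2\gtrsim v_b .$$
Here (P2) applies because $n_1\ge8k$ and $n_1>n/2$.

*Malicious term.* Put $v_m=\alpha^2\sum_{\mathcal I_m}|u_a|^2$. If $n_0=1$, then $Z_m=v_m=0$, so let $n_0\ge2$. The second sum in (4) equals
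$$\sum_{a\in\mathcal I_m}\Big[u_a\Big(\frac{t+\sigma(a)}n\Big)-u_a\Big(\frac tn\Big)\Big].$$
Its summands are $O(\alpha|u_a|)$, so Lemma 2(a) gives $\mathbb EZ_m^4\lesssim v_m^2$. Let $\ell,\ell'$ be independent and uniform on $[n_0]$. By Lemma 2(b),
$$\mathbb EZ_m^2\ge\sum_a\mathbb E\Big[u_a\Big(\frac{t+\ell}n\Big)-u_a\Big(\frac{t+\ell'}n\Big)\Big]^2\gtrsim\sum_a|u_a|^2\,\frac{\mathbb E(\ell-\ell')^2}{n^2}\gtrsim v_m .$$
For the middle step, the bracket is $(\ell-\ell')/n$ times an average of shifts of $u_a'$, evaluated at $t/n$. Now apply (P1) and (P2).

*Group term.* We have $Z_w=n_0[g(t/n)-g(t'/n)]$, where $g$ is an average of shifts of $w$. Thus $|Z_w|\lesssim n_0|w|$. Applying (P2) to $g$ minus its mean, and (P1) to $w'$, gives $\mathbb EZ_w^2\gtrsim n_0^2|g'|^2\gtrsim n_0^2|w|^2$.

Altogether, $\mathbb E\langle c,Y\rangle^2\gtrsim N(c)^2$ and $\mathbb E\langle c,Y\rangle^4\lesssim N(c)^4$. The Paley–Zygmund inequality completes the proof. □

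*Proof of Theorem 3.* Let $X_j,X_j',Y_j$ be the above matrices for column $j$. The values of $T^*-T^0$ for which Step 2 is feasible form the convex set
$$\mathcal Z=\Big\{\frac1p\sum_j(X_j'+\omega_jY_j):\ \omega\in[0,1]^p\Big\}\subset\mathcal H .$$
Its support function is
$$\langle c,z\rangle+\frac1{2p}\sum_j|\langle c,Y_j\rangle|,\qquad z=\frac1{2p}\sum_j(X_j+X_j').$$

Take $C_k$ large, and note that $p\ge\lambda n$. By Lemma 5 and (T6), except with probability $e^{-p\gamma^2/8}$, every $c$ has $|\langle c,Y_j\rangle|\ge\gamma N(c)$ in at least $\gamma p/2$ columns. The second term of the support function is then at least $\gamma^2N(c)/4$.

By (5), $\langle c,z\rangle$ has scale $N(c)/\sqrt{\lambda n}$. A $1/2$-net for the norm $N$ shows that $|\langle c,z\rangle|\le\gamma^2N(c)/8$ for all $c$, except with probability $2\cdot6^{kn}e^{-\gamma'\lambda n}$, where $\gamma'=\gamma'(k)>0$.

For small enough $\rho_k\le\gamma^2/8$ and large enough $C_k$, the two failure probabilities sum to at most $e^{-\rho_k\lambda n}$. Outside these events, the support function is at least $\rho_k\alpha\|c\|$. So $\mathcal Z$ contains the ball of radius $\rho_k\alpha$ in $\mathcal H$. Finally, the entries of $Y_j$ lie in $[-1,1]$, so (T5) changes each entry of the table by at most $C\sqrt{kn}/p$. □

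## E Proof of Theorem 4

*Proof.* Take $k=2$. After rescaling, MANDERA clusters the points $y_i=(e_i,s_i)/n=\Psi(T_{i,:})$, where $\Psi(a,b)=(a,\sqrt{b-a^2})$.

(a) At the common row of $T^0$ we have $b-a^2\ge1/13$. Hence $\Psi$ is bi-Lipschitz within distance $1/100$ of that row, with absolute constants. Apply Theorem 3 to the target
$$T^*_{i,:}=T^0_{i,:}+\frac{\min(\rho_2,1/200)\,\alpha}{\sqrt{|A|}}\Big(\mathbb I(i\in A)-\frac{|A|}n\Big)(1,0).$$
The points of $A$ then lie within $\epsilon$ of one anchor point, and the others lie within $\epsilon$ of a second anchor at distance $D$ from the first. Here
$$D\gtrsim\frac\alpha{\sqrt{|A|}},\qquad\epsilon\lesssim\frac{\sqrt n}p=\frac{\alpha^2}{\lambda\sqrt n}.$$
For large $C$ we get $n\epsilon^2<|A|D^2/64$, and in particular $\epsilon<D/8$.

The partition $\{A,A^c\}$ costs at most $n\epsilon^2$. Any solution with no center within $D/4$ of one of the anchors costs at least $|A|D^2/64$. So an optimal solution has one center within $D/4$ of each anchor. It assigns every point to its nearest center, and therefore equals $\{A,A^c\}$.

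(b) Put $\eta=\sqrt{n/p}\le1$, so that $\alpha=\sqrt\lambda\,\eta=o(\eta)$. All estimates below are uniform over attacks. Write $\bar y_S$ for the average over $S$ and $\bar y$ for the overall average. An optimal partition $\{S,S^c\}$ maximizes
$$F(S)=\sqrt{\frac{n|S|}{n-|S|}}\,\|\bar y_S-\bar y\|,$$
the square root of the between-cluster sum of squares.

*Lower bound on the optimum.* Split the nodes according to whether $e_i$ exceeds the overall average $\bar e$. With $x$ the profile, this gives
$$\max_SF(S)\ge\frac{\sum_i|e_i-\bar e|}{n^{3/2}}\ge\frac{\|x\|_1}{2n^{3/2}}\ge\frac{\|\xi\|_1}{2n^{3/2}}-\frac{\alpha\Gamma}2 .$$
Hölder's inequality gives $\|\xi\|_1\ge\|\xi\|^3/\|\xi\|_4^2$. By Lemmas 3 and 4, $\max_SF(S)/\eta$ is bounded away from zero in probability.

*Upper bound if $A$ is optimal.* Since $2|A|<n$, the triangle inequality gives
$$F(A)\le\sqrt{2|A|}\,\|\bar y_A-\bar y_{\mathcal I_b}\|+\sqrt{n_0/n_1}\,F(\mathcal I_b).$$
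If $A$ is optimal, then $F(\mathcal I_b)\le F(A)$. As $n_0/n_1\to0$, we obtain
$$F(A)\lesssim\Big\|\sum_{i\in\mathcal I_b}c_iy_i\Big\|,\qquad c=\frac{P\mathbf 1_A}{\sqrt{|A|}},\quad\|c\|\le1 .\tag{6}$$

For benign $i$, write $T_{i,:}=\bar T+\zeta_i+\Delta_i$. Here $\bar T$ is the benign average, and column $l$ of $\zeta$ is $P\big(\frac1p\sum_j(r_j/n)^l\big)$. With $D_j$ as in Appendix B, the function $\ell\mapsto[(\ell+D_j(\ell))^l-\ell^l]/n^l$ is nondecreasing, with values in $[0,l\alpha]$. Hence column $l$ of $\Delta$ lies in $l\alpha\hat K$, and $\|\Delta\|\lesssim\alpha\Gamma=o_P(\eta)$. By Lemma 2(a),
$$\Big\|\sum_ic_i\zeta_i\Big\|=O_P(p^{-1/2}),\qquad\sum_i\|\zeta_i\|^4=O_P(n/p^2).$$

The benign ranks in a column are at least 1 apart. So their pooled variance satisfies $\bar v:=\bar T_2-\bar T_1^2\ge(n_1^2-1)/(12n^2)\gtrsim1$. For all $v\ge0$,
$$\Big|\sqrt v-\sqrt{\bar v}-\frac{v-\bar v}{2\sqrt{\bar v}}\Big|\le\frac{(v-\bar v)^2}{2\bar v^{3/2}} .$$
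The $\Delta_i$ are bounded, so it follows that
$$y_i=\Psi(\bar T)+J(\zeta_i+\Delta_i)+O(\|\zeta_i\|^2+\|\Delta_i\|),$$
where the Jacobian $J$ of $\Psi$ at $\bar T$ is bounded. Substituting into (6), and using $\sum_ic_i=0$ and Cauchy–Schwarz, gives
$$F(A)=O_P(p^{-1/2})+O_P(\sqrt n/p)+o_P(\eta)=o_P(\eta).$$
With probability tending to one, this contradicts the lower bound. □

## F Proof of Theorem 5

*Proof.* In the innocent scenario, the attacker privately simulates a ranking matrix $R^*$ from the guilty scenario. Let $T^*$ be its table. It suffices to achieve $T=T^*$ with probability tending to one.

We have $|\mathbb ET^*_{1,l}-T^0_{1,l}|\le\theta$. The other rows are exchangeable and the column sums are fixed, so their expectations deviate by at most $\theta/(n-1)$. Thus $\|\mathbb ET^*-T^0\|\le\theta\sqrt{2k}\le\rho_k\alpha/4$. By the law of large numbers, $\|T^*-T^0\|\le\rho_k\alpha/2$ with probability tending to one.

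*Reserved columns.* Fix a malicious node $a$. For $i\ne a$ and $\ell\in[k]$, a *switch* of type $(i,\ell,\pm)$ is a column in which $i$ and $a$ hold the ranks $\ell$ and $\ell+1$, in the order specified by the sign. The attacker can exchange these two ranks without affecting any other node.

For malicious $i$, any column can be made such a switch. For benign $i$, any column with $r_j(i)=\ell$ can, by placing the other malicious nodes last. Reserve $p_1=\lceil\sqrt p\rceil$ columns and assign the types to them cyclically. Make each one a switch of its type when possible, and fill the rest arbitrarily without ties. The number of switches of every type tends to infinity in probability.

*Approximate match.* Let $T^{\rm res}$ be the table of the reserved columns. Apply Theorem 3 to the remaining columns, with target $(pT^*-p_1T^{\rm res})/(p-p_1)$. This target is admissible for large $p$. The residuals
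$$z_i=\Big(\sum_j\big[(R^*_{i,j})^l-R_{i,j}^l\big]\Big)_{l\in[k]}\in\mathbb Z^k$$
are then bounded independently of $p$.

*Exact match.* By telescoping, $z_i$ is an integer combination of the vectors $g(\ell)=((\ell+1)^l-\ell^l)_{l\in[k]}$ with $\ell\ge1$. The $k$-th finite difference of $g$ vanishes, so each $g(\ell)$ is an integer combination of $g(1),\dots,g(k)$. Only finitely many values of $z_i$ are possible, so its coefficients in these $k$ vectors can be bounded independently of $p$.

Flipping a switch of type $(i,\ell,\pm)$ changes the power sums of node $i$ by $\pm g(\ell)$. Hence boundedly many flips cancel $z_i$ for every $i\ne a$. Since $\sum_iz_i=0$ at all times, $z_a$ then vanishes as well. □

## G Proof of Theorem 6

*Proof.* Let $a,b$ be benign. If $i$ is benign, the $Q_j$ are independent and uniform on $\{1,2,3\}$. If the row of $i$ is independent of the benign rows, then conditionally on that row the $Q_j$ are independent, with
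$$\tfrac12\mathbb E(Q_j-2)=\tfrac12-U_j,\qquad\mathbb E(Q_j-2)^2=1-2U_j(1-U_j).$$
Both statistics in $d(i;a,b)$ average variables that range over an interval of length one. By Hoeffding's inequality, all these averages are within $\tau$ of their means, except with probability $2n^3e^{-2p\tau^2}=\delta$.

On this event, $d\le\tau$ for every benign triple. Since $n_1\ge\lfloor n/2\rfloor+1$, all benign nodes vouch for each other and are kept.

A node $i$ of kind (b) has $d(i;a,b)>\tau$ for every benign pair $a,b$. The same holds for kind (a), because $(Q_j-2)^2=1$ whenever $i$ is outside the benign range. So a benign node $a$ finds at most $n_0-1<\lfloor n/2\rfloor-1$ nodes $b$ with $d(i;a,b)\le\tau$, and does not vouch for $i$. At most $n_0-1$ nodes vouch for $i$, and it is removed. □
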